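# When Small Coalitions Suffice: A Dichotomy for the Strong Price of Anarchy in Resource Allocation Games with Nondecreasing Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaboration scales to large multi-agent systems only if groups of bounded size can bring the whole system close to its optimum. We determine when this happens in common-interest resource allocation games with a nondecreasing welfare rule. Fix such a rule, and a family of action sets that includes a forced resource and a choice between two resources. The $k$-strong price of anarchy tends to one as $k$ grows, uniformly in the number of agents, in exactly two cases. Either the rule is linear, or the maximal actions of every agent are the bases of a matroid and no two consecutive values of the rule lie strictly below one of its chords. In the second case the loss is $O(1/\sqrt k)$ with an absolute constant, and over concave rules the worst ratio is exactly $k/(k+1)$. In all other cases, coalitions containing a fixed fraction of the agents can leave a constant loss. The proof rests on a local-to-global theorem for the sum of two valuated delta-matroids. That theorem also gives a polynomial-time approximation scheme for weighted matroid parity in arbitrary matroids given by an independence oracle.

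## I. Introduction

Between a central planner and fully independent agents lies a range of architectures in which groups of agents revise their actions together. Ferguson, Paccagnan, Pradelski and Marden [1], [2] measure the benefit of such collaboration by the *$k$-strong price of anarchy*. This is the worst ratio to the optimal welfare among states that no group of at most $k$ agents can improve. For resource allocation games with $n$ agents and unrestricted action sets, they compute it by a linear program.

The effort of a joint revision grows exponentially with the size of the group, so a large system can only afford $k\ll n$. Two questions then decide whether collaboration is worthwhile.

1. For which welfare rules and action sets do coalitions of a size independent of $n$ guarantee nearly optimal welfare?
2. How large must coalitions be in the remaining systems?

We answer both for nondecreasing welfare rules.

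Strong equilibria are due to Aumann [3], and their efficiency has been studied in scheduling and utility maximization games [4], [5]. Matroids are known to characterize fast convergence of unilateral best responses in congestion games [6].

The closest positive results come from local search. Lee, Sviridenko and Vondrák showed that bounded exchanges nearly maximize a linear function over two matroids [7], which is closely related to our special case of concave rules. They proved the same for *unweighted* matroid parity, using exchanges of size exponential in $1/\varepsilon$ [8]. Soto handled weights for strongly base orderable matroids [9].

Our first question runs into the case that these papers leave open. A task that needs two agents behaves like a weighted pair, and an agent's matroid need not be base orderable. We are not aware of an earlier approximation scheme for that case.

The results are as follows.

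**Theorem 1 (Local to global):** For the sum of two valuated delta-matroids, one of them Lipschitz, optimality against changes of $k$ elements implies global optimality up to $O(1/\sqrt k)$ times the sum of the Lipschitz constants.

**Theorem 2 and Proposition 1 (Guarantees):** With matroidal action sets and nondecreasing, nearly concave rules, $k$-strong equilibria attain a fraction $1-O(1/\sqrt k)$ of the optimum. For concave rules they attain $k/(k+1)$.

**Theorem 3 (Dichotomy):** Suppose that forced resources and binary choices are allowed, and that the nondecreasing rule is not linear. If either condition of Theorem 2 fails, then near-optimality requires coalitions of size $\Omega(n)$.

**Corollary 1 (Matroid parity):** Local search is a polynomial-time approximation scheme for matroid parity with nonnegative weights, for any matroid given by an independence oracle.

## II. Decision-Making Model

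We write $X\triangle Y$ for the symmetric difference and call $|X\triangle Y|$ the *distance* between $X$ and $Y$. A vector $c\in\mathbb R^E$ is identified with the linear function $c(X)=\sum_{e\in X}c_e$.

### A. Strong Nash Equilibria

Each agent $i\in N=\{1,\dots,n\}$ selects an action $a_i$ from a finite set $\mathcal A_i$. All agents maximize a common welfare $W(a)\ge 0$.

**Definition 1.** A joint action $a$ is a *$k$-strong Nash equilibrium* if $W(a')\le W(a)$ for every $a'$ that differs from $a$ in the actions of at most $k$ agents.

Let $\mathrm{OPT}=\max_a W(a)$. For a game $G$ with $\mathrm{OPT}>0$, let $\mathrm{SPoA}_k(G)$ be the least value of $W(a)/\mathrm{OPT}$ over its $k$-strong equilibria.

### B. Pairwise Objectives

A deviation can be described by the set $X$ of elementary changes that it makes. We will use one function of $X$ to express feasibility for the agents and another to express the effect on the resources. Both will belong to the following class.

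**Definition 2.** A function $f:2^E\to\mathbb R\cup\{-\infty\}$ on a finite set $E$ is *pairwise* if, whenever $f+\ell$ has exactly two maximizers for a linear function $\ell$, these are at distance at most two. Maximizers are required to have finite value.

The *indicator* of a family of sets is $0$ on the family and $-\infty$ elsewhere. The families with a pairwise indicator are Bouchet's delta-matroids [10]. Pairwise functions are the valuated delta-matroids in the polyhedral sense of [11], which extends the notion of Dress and Wenzel [12]. Every property that we use is proved in the appendix.

**Theorem 1.** *Let $f$ and $h$ be pairwise functions on $E$ with $f(\varnothing)=h(\varnothing)=0$. Suppose that $h$ is finite and that $|h(X\cup\{e\})-h(X)|\le c_e$ for all $X$ and $e$. Let $k\ge 289$. If $f(X)+h(X)\le0$ whenever $|X|\le k$, then*
$$f(X)+h(X)\le \frac{240}{\sqrt k}\,c(X)\qquad\text{for all }X\subseteq E.$$

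### C. Summary of Contributions

The usual route to a statement like Theorem 1 decomposes a large improvement into alternating paths and cuts these into short pieces. For general matroids this is not available, since a middle piece of a path may be infeasible on its own.

Our argument is parametric instead. We let $f$ and $h$ disagree on about $\sqrt{|E|}$ elements, and we attach a common price to these elements. Suppose that a large deviation is very profitable while no deviation of half its size is. Then, as a penalty on size decreases, the optimum must jump from a small set to a large one. Such a jump can be chosen to alter at most two priced coordinates, so the critical penalty hardly depends on the price. A direct computation at the two extreme prices shows that it does depend on the price, which is a contradiction.

Section III turns Theorem 1 into a welfare guarantee and shows that its hypotheses cannot be relaxed for resource allocation games.

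## III. Resource Allocation Problems

### A. Definition

There are $R$ resources, and each action is a set of resources. The *load* $|a|_r$ is the number of agents using $r$, and
$$W(a)=\sum_r w_r(|a|_r).$$
Throughout, a *rule* is a nondecreasing function $w:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $w(0)=0$, and each $w_r$ is a rule. In [1], $w_r=v_rw$ for a common $w$ and values $v_r\ge0$.

**Definition 3.** An action set is *matroidal* if the subsets of its actions are the independent sets of a matroid. Equivalently, its maximal actions are the bases of a matroid.

Choosing one task, choosing $s$ tasks from a list, and choosing a spanning tree are all matroidal. The action set $\{\{1\},\{2,3\}\}$ is not.

**Definition 4.** A function $w$ on an interval of integers is *nearly concave* if the following holds for all $x<y$. At no two consecutive integers of $[x,y]$ does $w$ lie strictly below the chord from $(x,w(x))$ to $(y,w(y))$.

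Concave rules are nearly concave. So is $g(\lfloor x/2\rfloor)$ for every concave rule $g$, and in particular the rule $\mathbb 1[x\ge2]$ of a task that needs two agents. The rules $\mathbb 1[x\ge3]$ and $x^2$ are not. The condition is a valued analogue of the restriction to gaps of length one in the general factor problem [13].

### B. Strong Price of Anarchy

The main guarantee does not depend on the number of agents, the number of resources, the size of the actions, or the resource values.

**Theorem 2.** *Suppose that every action set is matroidal and every rule $w_r$ is nearly concave. If no coalition of at most $k$ agents can raise $W(a)$ by more than $\tau\ge0$, then*
$$W(a)\ge\Big(1-\frac{3000}{\sqrt k}\Big)\mathrm{OPT}-\tau nR.$$
*In particular, $\mathrm{SPoA}_k(G)\ge1-3000/\sqrt k$.*

The tolerance $\tau$ gives a bound on convergence time. Consider any process that makes a coalition move gaining more than $\varepsilon\,\mathrm{OPT}/(nR)$ whenever one exists. It stops within $nR/\varepsilon$ moves, with welfare at least $(1-3000/\sqrt k-\varepsilon)\mathrm{OPT}$.

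The constant in Theorem 2 is large, and we have not optimized it. For concave rules the exact ratio is available, and it is useful for small $k$.

**Proposition 1.** *If every action set is matroidal and every rule $w_r$ is concave, then $\mathrm{SPoA}_k(G)\ge k/(k+1)$. Equality holds in a covering game with $k+1$ agents, each choosing between two resources.*

For $k=1$ this is the familiar ratio $1/2$ [14]. Pairs guarantee $2/3$ and triples guarantee $3/4$, in systems of any size.

We next show that the hypotheses of Theorem 2 are the right ones. Let $\mathcal F$ be a family of action sets that contains the *forced resource* $\{\{1\}\}$ and the *binary choice* $\{\{1\},\{2\}\}$. Consider all games, with any number of agents, in which $w_r=v_rw$ and each action set is a member of $\mathcal F$ up to an injective relabeling of its resources. Let $\mathrm{SPoA}_k(\mathcal F,w)$ be the infimum of $\mathrm{SPoA}_k(G)$ over these games, with the value one if $w\equiv0$.

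**Theorem 3.** *For every such family $\mathcal F$ and every rule $w$, the following hold.*

*(a) If $w$ is linear, then $\mathrm{SPoA}_k(\mathcal F,w)=1$ for all $k$.*

*(b) If $w$ is nearly concave and every member of $\mathcal F$ is matroidal, then $\mathrm{SPoA}_k(\mathcal F,w)\ge1-3000/\sqrt k$.*

*(c) In every other case there are constants $\beta,\varepsilon>0$, depending on $\mathcal F$ and $w$, and games with arbitrarily many agents $n$ that have a $\lfloor\beta n\rfloor$-strong equilibrium of welfare at most $(1-\varepsilon)\mathrm{OPT}$. Hence $\mathrm{SPoA}_k(\mathcal F,w)\le1-\varepsilon$ for all $k$.*

There is thus no intermediate regime. For any sufficiently high accuracy, the required coalition size is either independent of $n$ or linear in $n$. For example, let each robot choose one task. Bounded coalitions suffice when tasks need one or two robots, and linear coalitions are necessary when tasks need three.

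The constructions for (c) place a gadget with at least three connections at the vertices of an expander. They follow the spirit of lower bounds for local search in set packing [15] and of Feder's work on constraints that are not delta-matroids [16].

### C. Weighted Matroid Parity

In weighted matroid parity, the ground set of a matroid is partitioned into $m$ pairs with nonnegative weights. One seeks a heaviest collection of pairs whose union is independent. The problem is solvable in polynomial time for linearly represented matroids [17]. For general matroids an exact solution needs exponentially many independence queries, even without weights [18].

**Corollary 1.** *For every $\varepsilon\in(0,1)$, local search with exchanges of $O(1/\varepsilon^2)$ pairs finds a $(1-\varepsilon)$-approximate solution to weighted matroid parity in any matroid. It uses $m^{O(1/\varepsilon^2)}$ independence queries and arithmetic operations.*

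This removes the restriction to unit weights in [8] and the restriction on the matroid in [9]. It also makes the exchange size of [8] polynomial in $1/\varepsilon$.

## Conclusion

For a nonlinear nondecreasing rule, and with forced resources and binary choices allowed, bounded coalitions approach optimal welfare exactly when the action sets are matroidal and the rule is nearly concave. The worst loss in this class lies between $1/(k+1)$ and $3000/\sqrt k$, and its exact order remains open. We have not treated rules that decrease with the load. Our lower bounds concern agents that maximize the welfare itself, so they do not address utility design.

## Appendix

We use one standard fact about polytopes.

**(P)** Let $\mathcal M$ be the set of maximizers of a function on a family of $0/1$ vectors. The convex hull of $\mathcal M$ has vertex set $\mathcal M$ and a connected edge graph. For each edge, adding a suitable small linear function leaves the two endpoints as the only maximizers.

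**Lemma 1.**

*(a) Every function on a ground set of at most two elements is pairwise. Being pairwise is preserved by adding a linear function, by fixing a coordinate, by substituting $X\triangle S$ for $X$, and by adding functions on disjoint ground sets.*

*(b) If $f$ is pairwise and $f(Y)>f(X)>-\infty$, then $f(X\triangle S)>f(X)$ for some $S\subseteq X\triangle Y$ with $|S|\le2$.*

*(c) The indicators of the independent sets and of the bases of a matroid are pairwise. Conversely, a nonempty family that is closed under subsets and has a pairwise indicator is a matroid.*

*(d) If $\varphi$ is nearly concave, then $X\mapsto\varphi(|X|)$ is pairwise.*

*Proof.* (a) A coordinate can be fixed by giving it a linear coefficient of large absolute value. If a sum on disjoint ground sets has exactly two maximizers, then one summand has two and the other has one. The remaining claims are immediate.

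(b) By (a), we may assume that $X=\varnothing$, $Y=E$ and $f(\varnothing)=0$. Let $\rho=\max_{S\ne\varnothing}f(S)/|S|>0$. The function $f(S)-\rho|S|$ is maximized at $\varnothing$ and at some other set. By (P), a neighbor $S$ of $\varnothing$ among the maximizers has $|S|\le2$. It satisfies $f(S)=\rho|S|>0$.

(c) Both families have the following exchange property. For members $X,Y$ and $e\in X\triangle Y$, there is $e'\in X\triangle Y$, possibly equal to $e$, such that $X\triangle\{e,e'\}$ is a member.

Let $X,Y$ be the only maximizers of a linear function $\ell$. Fixing coordinates and substituting preserve the exchange property, so we may assume that $X=\varnothing$, $Y=E$ and $\ell(E)=0$. Choose $e$ with $|\ell_e|$ largest. If $\ell_e\ge0$, some member $\{e,e'\}$ has nonnegative value and must be $E$. If $\ell_e<0$, some member $E\setminus\{e,e'\}$ has nonnegative value and must be $\varnothing$. In both cases $|E|\le2$.

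For the converse, take members $I,J$ with $|I|<|J|$, and apply (b) to the indicator plus the cardinality. This gives a larger member that arises from $I$ by at most two changes inside $I\triangle J$. All these changes must be additions. Closure under subsets then gives the augmentation axiom.

(d) Let $X,Y$ be the only maximizers of $\varphi(|\cdot|)+\ell$. Suppose that there are $e\in X\setminus Y$ and $e'\in Y\setminus X$. The sets $X\triangle\{e,e'\}$ and $Y\triangle\{e,e'\}$ have the same total value as $X$ and $Y$, so both are maximizers. Hence $X\triangle Y=\{e,e'\}$.

Otherwise we may assume that $X\subset Y$. If $|Y\setminus X|\ge3$, then $\varphi$ lies on or above its chord over $[|X|,|Y|]$ at some $z\in\{|X|+1,|X|+2\}$. Averaging over the sets of size $z$ between $X$ and $Y$ yields a third maximizer, a contradiction. ∎

The next lemma is a valued form of the composition theorem of Bouchet and Cunningham [19]. For functions of constant parity, closure theorems of this kind are due to Kobayashi, Murota and Tanaka [20].

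**Lemma 2 (Gluing).** *If $f$ is pairwise on $E\cup\{p,q\}$, where $p,q\notin E$, then*
$$f'(X)=\max\{f(X),\,f(X\cup\{p,q\})\}$$
*is pairwise on $E$.*

*Proof.* After absorbing a linear function into $f$, suppose that $X$ and $Y$ are the only maximizers of $f'$. Let $f_{00},f_{10},f_{01},f_{11}$ be the functions on $E$ obtained by fixing $(p,q)$.

If one of $f_{00},f_{11}$ attains the maximum of $f'$ at both sets, then Lemma 1(a) applies. Otherwise we may assume that $X$ is the unique maximizer of $f_{00}$ and $Y$ is the unique maximizer of $f_{11}$.

If $f_{10}$ and $f_{01}$ were both identically $-\infty$, then $X$ and $Y\cup\{p,q\}$ would be the only maximizers of $f$. This is impossible, since they are at distance at least three. By symmetry, assume that $f_{10}$ takes a finite value. Add a small generic linear function on $E$, so that $f_{10}$ has a unique maximizer $Z$ while $X$ and $Y$ remain the unique maximizers of $f_{00}$ and $f_{11}$.

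Fix $q$ to be absent, and choose the coefficient of $p$ so that $X$ and $Z\cup\{p\}$ tie. They are then the only maximizers, so $|X\triangle Z|\le1$. Fixing $p$ to be present and adjusting the coefficient of $q$ gives $|Z\triangle Y|\le1$ in the same way. Thus $|X\triangle Y|\le2$. ∎

**Lemma 3 (Halving).** *Let $f,h,c$ be as in the first two sentences of Theorem 1, let $\Phi=f+h$, and let $m=|E|\ge289$. Suppose that, for some $\rho>0$,*

*(i) $\Phi(X)\le\rho|X|$ for all $X$, with equality at $X=E$, and*

*(ii) $\Phi(X)\le0$ whenever $|X|\le m/2$.*

*Then $\rho\le32\gamma/\sqrt m$, where $\gamma=16c(E)/(15m)$.*

*Proof.* Suppose that $\rho>32\gamma/\sqrt m$. Put $j=\lceil\sqrt m\rceil$, so that $17\le j\le m/16$ and $j\le18\sqrt m/17$. Let $P$ consist of the $j$ elements with smallest $c_e$. Each of them has $c_e\le c(E)/(m-j)\le\gamma$.

*1) Relaxing the problem.* A *state* is a pair $z=(X,Y)$ with $f(X)>-\infty$ and $X\setminus P=Y\setminus P$. Define
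$$s(z)=|X|,\qquad \nu(z)=|X\cap P|+|Y\cap P|,\qquad v_t(z)=f(X)+h(Y)+t\,\nu(z).$$
The price $t$ ranges over $[-\gamma,T]$, where $T=\gamma+\rho$. Since $|X\triangle Y|\le\min\{\nu,2j-\nu\}$,
$$v_t(z)\le\Phi(X)+\gamma\min\{\nu,2j-\nu\}+t\nu. \tag{1}$$

Let $V_t$ be the least concave majorant on $[0,m]$ of the points $(s(z),v_t(z))$. The states $(\varnothing,\varnothing)$ and $(E,E)$ give
$$V_t(s)\ge\frac sm(\rho m+2jt). \tag{2}$$

*2) The optimum jumps.* Consider a state with $m/4\le s\le m/2$. By (1), (2) and (ii),
$$v_t(z)-V_t(s)\le\gamma j+t\Big(\nu-\frac{2js}m\Big)-\rho s\le3\gamma j+2\rho j-\frac{\rho m}4.$$
Here $2\rho j\le\rho m/8$ and $3\gamma j<\frac3{32}\cdot\frac{18}{17}\rho m<\rho m/8$. The right side is therefore negative, and no such state touches $V_t$.

It follows that $V_t$ agrees on $[m/4,m/2]$ with a supporting line $L_t$, whose slope we call $\mu(t)$. The states on $L_t$ are the maximizers of $v_t-\mu(t)s$. Each is either *small*, meaning $s<m/4$, or *large*, meaning $s>m/2$, and both kinds occur. The slope
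$$\mu(t)=\frac{V_t(m/2)-V_t(m/4)}{m/4}$$
is continuous in $t$.

*3) The slope changes slowly.* Fix $t$, and regard states as $0/1$ vectors. By (P), some small state $z$ and some large state $z'$ on $L_t$ are the only maximizers of $f(X)+h(Y)+\ell(X,Y)$ over all states, for some linear $\ell$.

This expression is pairwise on two disjoint copies of $E$. Glue the two copies of every element outside $P$, one element at a time. By Lemma 2, the result is a pairwise function of the pattern $(X\cap P,Y\cap P)$. Its maximizers are exactly the patterns of $z$ and $z'$, which may coincide. Hence $|\nu(z')-\nu(z)|\le2$.

Since both states lie on $L_t$,
$$\mu(t)=\frac{v_0(z')-v_0(z)+t\,(\nu(z')-\nu(z))}{s(z')-s(z)},\qquad s(z')-s(z)>\frac m4.$$
There are finitely many pairs of states. The graph of the continuous function $\mu$ therefore lies in finitely many lines, each with slope at most $8/m$ in absolute value. Consequently,
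$$\mu(T)-\mu(-\gamma)\le\frac8m(2\gamma+\rho). \tag{3}$$

*4) Comparing the extreme prices.* At $t=-\gamma$, (1) and (i) give $V_t(s)\le\rho s$. Since $L_t(0)\ge V_t(0)\ge0$ and $L_t(m/4)\le\rho m/4$, we have $\mu(-\gamma)\le\rho$.

At $t=T$, take a small state $z$ on $L_T$. It satisfies $\Phi(X)\le0$ and $2j-\nu\ge j-s$, so (1) gives
$$L_T(s)=v_T(z)\le2jT-\rho(2j-\nu)\le2jT-\rho(j-s).$$
By (2), $L_T(m)\ge\rho m+2jT$. Subtracting gives $\mu(T)(m-s)\ge\rho(m-s)+\rho j$, and thus $\mu(T)\ge\rho+\rho j/m$.

Together with (3), these bounds yield
$$\rho(j-8)\le16\gamma<\frac{\rho\sqrt m}2\le\frac{\rho j}2.$$
Hence $j<16$, a contradiction. ∎

***Proof of Theorem 1:*** Let $\lambda_0=0$ and $\lambda_{i+1}=\lambda_i+70/\sqrt{2^ik}$. Summing the geometric series gives $\lambda_i\le240/\sqrt k$ for all $i$. We show by induction that
$$f(X)+h(X)\le\lambda_i\,c(X)\qquad\text{whenever }|X|\le2^ik.$$
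The case $i=0$ is the hypothesis.

For the inductive step, put $\Phi=(f-\lambda_ic)+h$, and take $C$ with $|C|\le2^{i+1}k$. We may assume that $\Phi(C)>0$. Let $E'$ maximize $\Phi(X)/|X|$ over the nonempty subsets of $C$. Call the maximum $\rho>0$, and let $m=|E'|$.

By the inductive hypothesis, $m>2^ik$, so $|C|<2m$. Also $m/2\le2^ik$, so $\Phi\le0$ on the subsets of $E'$ of size at most $m/2$. Lemma 3 therefore applies to the restrictions of $f-\lambda_ic$ and $h$ to $E'$. It gives
$$\Phi(C)\le\rho|C|\le2m\cdot\frac{32}{\sqrt m}\cdot\frac{16c(C)}{15m}\le\frac{70}{\sqrt{2^ik}}\,c(C),$$
which completes the induction. ∎

***Proof of Theorem 2:*** We may assume that $k\ge289$, since otherwise the bound is trivial. Let $o$ be an optimal joint action.

*1) The agents.* Let $E=\{(i,r):r\in a_i\triangle o_i\}$. We call $(i,r)$ a *leaving link* if $r\in a_i$ and an *entering link* otherwise. For $X\subseteq E$, put $a^X_i=a_i\triangle\{r:(i,r)\in X\}$. Define $f(X)=-\tau|X|$ if every $a_i^X$ is contained in an action of agent $i$, and $f(X)=-\infty$ otherwise. This function is pairwise by Lemma 1(a) and (c).

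*2) The resources.* Fix $r$, and write $w=w_r$, $x=|a|_r$ and $y=|o|_r$. Let $p=\min\{x,y\}$, $q=\max\{x,y\}$ and $M=w(q)$. Match as many leaving links at $r$ as possible with entering links at $r$, and call each matched pair a *relay*. There are at most $p$ relays. The remaining $q-p$ links all have the same direction, and we call them *surplus links*.

Let $z(X)\in[p,q]$ be the load obtained from $x$ by applying only the surplus links in $X$. Let $b(X)\le p$ be the number of relays whose leaving link is in $X$ and whose entering link is not. Then $|a^X|_r\ge z(X)-b(X)$.

For $1\le b\le z$ we have
$$w(z-b)\ge w(z)-\frac{2b}z\,w(z). \tag{4}$$
This is clear for $b=z$. For $b<z$, the rule lies on or above its chord over $[0,z]$ at $z-b-1$ or at $z-b$. Monotonicity then gives $w(z-b)\ge(z-b-1)w(z)/z$, which implies (4).

If $p<q$, let $L$ be the chord of $w$ over $[p,q]$, with slope $\sigma$, and put $\tilde w=\min\{w,L\}$ on $[p,q]$. If $p=q$, put $\tilde w(p)=w(p)$. In the first case, $\tilde w$ equals $L$ at one of any two consecutive integers and never exceeds $L$, so $\tilde w$ is nearly concave. Moreover $L(z-1)\le\tilde w(z)\le L(z)$ for $z>p$, so the increments of $\tilde w$ lie in $[0,2\sigma]$.

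Define
$$h_r(X)=\tilde w(z(X))-w(x)-\frac{2M}p\,b(X),$$
omitting the last term if $p=0$. Then $h_r(\varnothing)=0$ and $h_r(E)=w(y)-w(x)$. By (4) and monotonicity,
$$h_r(X)\le w(|a^X|_r)-w(x). \tag{5}$$

The function $h_r$ is a sum of functions on disjoint sets of links. One summand is a nearly concave function of the number of surplus links, and each relay contributes a function of two links. Thus $h_r$ is pairwise by Lemma 1(a) and (d). It has Lipschitz constant $2\sigma$ in each surplus link and $2M/p$ in each relay link, and these constants sum to at most $6M$.

*3) Applying Theorem 1.* Let $h=\sum_rh_r$. It is pairwise, and its Lipschitz constants satisfy $c(E)\le6(W(a)+W(o))\le12\,\mathrm{OPT}$.

Suppose that $1\le|X|\le k$ and $f(X)>-\infty$. At most $k$ agents have links in $X$. Let each of them move to an action containing $a_i^X$. By monotonicity and (5), the welfare changes by at least $h(X)$. Hence $h(X)\le\tau$, and $f(X)+h(X)\le0$. Theorem 1 now gives
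$$\mathrm{OPT}-W(a)-\tau|E|=f(E)+h(E)\le\frac{2880}{\sqrt k}\,\mathrm{OPT}.$$
Since $|E|\le nR$, the theorem follows. ∎

***Proof of Proposition 1:*** Let $a$ be a $k$-strong equilibrium and let $o$ be optimal.

*1) Passing to bases.* If an agent's matroid has rank $d$, give the agent $d$ private resources of value zero. The sets of size $d$ whose original part is independent are the bases of a matroid. Pad $a_i$ and $o_i$ to such bases. By monotonicity, $a$ is still a $k$-strong equilibrium and $o$ is still optimal when these bases are the actions.

Define links, relays and surplus links as above. Call $X$ *admissible* if every $a_i^X$ is a basis and $X$ contains both links or neither link of each relay.

*2) Weights.* With $x_r=|a|_r$, put
$$d_r^+=w_r(x_r+1)-w_r(x_r),\qquad d_r^-=w_r(x_r)-w_r(x_r-1),$$
where $d_r^-=0$ if $x_r=0$. Give weight $d_r^+$ to each entering surplus link, $-d_r^-$ to each leaving surplus link, and $-d_r^-/k$ to each relay.

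By concavity, the surplus links have total weight at least $W(o)-W(a)$. There are at most $x_r$ relays at $r$, and $x_rd_r^-\le w_r(x_r)$, so the relays have total weight at least $-W(a)/k$. Since $E$ is admissible, it suffices to show that no admissible set has positive weight.

Suppose that one does. Glue the two links of every relay. By Lemma 2, the largest weight of an admissible set is a pairwise function of its set of surplus links, and this function vanishes at $\varnothing$. By Lemma 1(b), some admissible $X$ of positive weight has at most two surplus links. Since $X$ has equally many entering and leaving links, it has exactly one surplus link of each kind. Let the entering one be at resource $r_0$.

*3) Following exchanges.* Add this entering link, and use basis exchange to add a leaving link of $X$ that belongs to the same agent, say at $r_1$. If this link lies in a relay, add its partner and exchange again. Continuing in this way inside $X$ produces leaving links at $r_1,r_2,\dots$, until the leaving surplus link is reached.

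After $t$ exchanges we have a feasible deviation of at most $t$ agents. Its net effect is to add one unit of load at $r_0$ and to remove one at $r_t$. For $t\le k$ it follows that $d_{r_0}^+\le d_{r_t}^-$. This is the equilibrium condition if $r_t\ne r_0$, and it is concavity if $r_t=r_0$.

If the leaving surplus link is reached within $k$ exchanges, its weight offsets $d_{r_0}^+$. Otherwise $X$ contains $k$ relays, each of weight at most $-d_{r_0}^+/k$. In both cases $X$ has nonpositive weight, a contradiction.

*4) Tightness.* Use the covering rule $\mathbb 1[x\ge1]$ on resources $0,\dots,k+1$. Resource $0$ has value zero and the others have value one. Agent $i\in\{1,\dots,k+1\}$ chooses between $i-1$ and $i$. If every agent chooses $i-1$, the welfare is $k$. Welfare $k+1$ requires all $k+1$ agents to move. ∎

***Proof of Theorem 3:*** If $w$ is linear, then $W$ is a sum of terms that each depend on one agent, which proves (a). Part (b) is Theorem 2.

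For (c), say that a graph with vertex set $V$ has *expansion* $\theta$ if at least $\theta|U|$ edges leave every set $U$ with $|U|\le|V|/2$. For every $d\ge3$ there are arbitrarily large $d$-regular bipartite graphs with a common expansion $\theta>0$ [21].

We give a resource *base load* $x$ by adding $x$ agents that are forced to use it. In both constructions below, the forced agents increase $n$ by at most a constant factor.

*1) The rule is not nearly concave.* Take a maximal run of at least two integers at which $w$ lies strictly below some chord. Let $x$ and $y$ be the integers on either side of the run, so $d=y-x\ge3$. There is $\eta>0$ such that $w$ lies at least $\eta$ below its chord over $[x,y]$ at every interior integer. By monotonicity, the slope $\sigma$ of this chord is positive.

Take a $d$-regular bipartite graph with expansion $\theta$. Its vertices are resources with base load $x$, of value $1$ on the left and $1+\delta$ on the right. Its edges are agents, each choosing one of its endpoints. In $a$, all of them choose the left endpoint.

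Let a set $S$ of at most half of the edges move right. Let $F$ be the set of vertices all of whose edges lie in $S$, and let $p$ be the number of other vertices that meet $S$. Comparison with the chord shows that the welfare changes by at most $\delta\sigma|S|-\eta p$.

We have $|F|\le2|S|/d\le|V|/2$. Every edge leaving $F$ ends at one of the $p$ other vertices, so $\theta|F|\le dp$. Hence
$$|S|\le d(p+|F|)\le d(1+d/\theta)p.$$
With $\delta=\eta/(\sigma d(1+d/\theta))$, no such deviation is profitable. Moving all edges to the right multiplies the welfare by the constant
$$\frac{w(x)+(1+\delta)w(y)}{w(y)+(1+\delta)w(x)}>1.$$

*2) The rule is not linear, and some $\mathcal A\in\mathcal F$ is not matroidal.* By Lemma 1(c), some linear function $g$ has exactly two maximizers $X,Y$ among the subsets of actions in $\mathcal A$, with $|X\triangle Y|\ge3$. Every $e\in X\cup Y$ has $g_e>0$, since otherwise deleting $e$ would give a third maximizer.

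Let $\Sigma=\{e:g_e>0\}$, and reset $g$ to zero outside $\Sigma$. The *pattern* of an action is its intersection with $\Sigma$. Both $X$ and $Y$ occur as patterns and have the same $g$-value. Every other pattern has a value that is lower by at least some $\eta>0$.

Since $w$ is not linear, there is a load $x$ at which $\Delta_1=w(x+1)-w(x)$ differs from $\Delta_2=w(x+2)-w(x+1)$. Put $\sigma=(\Delta_1+\Delta_2)/2>0$ and $\kappa=(\Delta_1-\Delta_2)/2\ne0$. For $s,s'\in\{0,1\}$,
$$w(x+s+s')=w(x)+\sigma(s+s')+\kappa\,\mathbb 1[s\ne s']. \tag{6}$$

Properly color the edges of a cubic bipartite expander with three elements of $X\triangle Y$. Replace each edge of color $e$ by a path of three edges with colors $e,e',e$, where $e'$ is another of the three colors. The new graph is bipartite and properly colored. Subdivision changes the expansion by at most a constant factor, so it has expansion $\theta>0$ independent of its size. Three quarters of its vertices are new, and each new vertex misses one color.

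Place an agent with a copy of $\mathcal A$ at every vertex. For an edge of color $e$, identify the two endpoints' copies of $e$. Give this shared resource base load $x$ and value $g_e/\sigma$. Every other copy of an element $e$ is a private resource. Give it a base load at which $w$ has a positive increment, and a value such that using it adds exactly $g_e$.

By (6), the welfare is a constant, plus the $g$-values of all actions, plus a term $(g_e\kappa/\sigma)\mathbb 1[s\ne s']$ for each edge. Here $s$ and $s'$ record whether the endpoints use the shared resource.

The *old* pattern of a left vertex is $X$. The old pattern of a right vertex is $X$ if $\kappa<0$ and $Y$ if $\kappa>0$. At each vertex, the other of the two patterns is *new*. An edge term takes its larger value when both endpoints are old or both are new. It is lower by at least some $\eta'>0$ when one endpoint is old and the other is new.

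Finally, at each subdividing vertex, change the contribution of the private resource of the missing color $e$ from $g_e$ to $g_e\pm\delta$. Use the plus sign if $e$ belongs to the vertex's new pattern, and the minus sign otherwise. Here
$$0<\delta<\min\Big\{\frac{\theta\eta}3,\ \theta\eta',\ \min_{e\in\Sigma}g_e\Big\}.$$
Let $a$ be a joint action in which all patterns are old.

Consider a deviation after which a set $S$ of at most half of the vertices has patterns that are not old. Let $p$ of these have a pattern other than $X$ and $Y$, and let $p'$ edges join an old pattern to a new one. Expansion gives $3p+p'\ge\theta|S|$. The welfare therefore changes by at most
$$\delta|S|-\eta p-\eta'p'\le0.$$
On the other hand, making all patterns new gains $3\delta|V|/4$, while $\mathrm{OPT}=O(|V|)$. This proves (c). ∎

***Proof of Corollary 1:*** Write $\omega$ for the weight. Discard the pairs that are dependent or have weight zero, and start from a heaviest remaining pair. Let $k=\lceil(1920/\varepsilon)^2\rceil$. While some solution differs from the current solution $A$ in at most $k$ pairs and is heavier by more than $\tau=\varepsilon\,\omega(A)/(4m)$, move to it.

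The optimum is at most $m$ times the initial weight. There are therefore $O(\varepsilon^{-1}m\log m)$ moves, and each is found in $m^{O(k)}$ steps.

Let $A$ be the final solution and let $B$ be optimal. Let $I$ be the union of the pairs in $A$, and let $E$ be the union of the pairs in $A\triangle B$. For $X\subseteq E$, define $f(X)=-\tau|X|$ if $I\triangle X$ is independent, and $f(X)=-\infty$ otherwise. Let $h(X)$ be the weight of the pairs contained in $I\triangle X$, minus $\omega(A)$.

Both functions are pairwise by Lemma 1(a) and (c). We may take $c_e$ to be the weight of the pair containing $e$, so that $c(E)\le4\omega(B)$. The stopping rule gives $f(X)+h(X)\le0$ for $|X|\le k$. By Theorem 1,
$$\omega(B)-\omega(A)\le2m\tau+\frac{960}{\sqrt k}\,\omega(B)\le\varepsilon\,\omega(B).$$
∎
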